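# How far can a polynomial marginal treatment effect model extrapolate? Sharp limits for bounded outcomes and weak genetic instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic instrument changes the treatment choice of few people, so marginal treatment effect analyses reach the rest of the population by extrapolating polynomial response curves. If the propensity score is continuously distributed, these curves are point identified at every polynomial order $S$. We determine what can be estimated when $S$ grows slowly with the sample size $n$, assuming an outcome in $[0,1]$, an unknown monotone propensity score, and regularity conditions on its distribution. Even when the true curves are linear, uniformly valid inference cannot asymptotically improve on the nonparametric bounds of a hypothetical instrument whose range solves a weighted equilibrium problem. An interval with finite-sample coverage attains these bounds. If the complier share $\Delta$ vanishes more slowly than any power of $n$, the limiting widths for the average effects on the treated and the untreated satisfy $(1-w_{\rm ATT})(1-w_{\rm ATU})=\min(1,\kappa)^2$, where $\kappa=\lim\log n/\{2S\log(1/\Delta)\}$. For a weak Gaussian risk score, we exhibit orders at which the full sample permits nearly root-$n$ estimation, while trimming any fixed share of both tails raises the minimax risk to its value without an instrument.

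## 1 Introduction

Policies that target heavy drinkers are most valuable if alcohol does more harm to those who choose to drink heavily than it would to others. The marginal treatment effect (MTE) framework of Heckman and Vytlacil (1999, 2005) addresses such questions by letting the treatment effect depend on a latent reluctance to take treatment. Patel, DiTraglia and Burgess (2026) brought it to Mendelian randomization. They combined a genetic risk score, a nonparametric propensity score and polynomial response curves, and reported reverse selection on gains for alcohol and blood pressure.

Because genetic compliers are few, the polynomial carries much of the burden in such an analysis. Patel et al. use linear curves in their application. They develop their methods for any order $S$, view large $S$ as an approximation to a semiparametric model, and caution that precision may suffer. Identification analysis cannot say how far $S$ may be raised, since a polynomial of any order is determined by its values on an arbitrarily short interval. Yet without a functional form, average effects are only bounded (Manski, 1990; Heckman and Vytlacil, 1999).

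In this paper we describe the passage from point identification to bounds exactly, for bounded outcomes and two broad classes of first stage. The sample size, the order and the propensity score distribution determine an interval of reluctance levels, which we call the *reach*. Inside it, the integrated response curves can be estimated consistently. Outside it, a counterfactual curve can be moved to essentially any level without detectably changing the data. The best attainable confidence interval therefore converges to the nonparametric bounds of an instrument whose propensity scores fill the reach. This gives exact limiting minimax risks for all four estimands of Patel et al. It also shows what the tails of a genetic score and additive separability contribute.

The closest econometric work fixes the order. Mogstad, Santos and Torgovitsky (2018) compute population bounds under polynomial and other restrictions. Ren (2026) constructs confidence sets robust to weak discrete instruments in the model of Brinch, Mogstad and Wiswall (2017). A recent preprint (arXiv:2612.45279) gives minimax bounds for the related problem of extrapolating conditional treatment effects beyond overlap.

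For regression on an observed variable, the exponential cost of polynomial extrapolation is classical (Hoel and Levine, 1964). Demanet and Townsend (2019) prove consistency when the degree is a small multiple of $\log n$. Batenkov, Demanet and Mhaskar (2019) treat data seen through a decaying window, and Wei, Zampetakis and Sous (2026) give further error bounds. Our main results concern the orders at which extrapolation to the whole population fails, and our regressor is unknown. To our knowledge, the limiting confidence intervals and risks in this range have not been determined before.

Our analytic tools are classical. Lorentz (1977) discovered that a bounded polynomial with a zero of proportional order is small on a whole interval. Saff and Varga (1978) and von Golitschek (1980) showed that such polynomials remain flexible outside that interval. Saff and Totik (1997) give the general weighted theory, and Eremenko and Yuditskii (2011) study the related approximation of step functions. Our contribution is to show that this theory governs MTE inference exactly. All proofs are in the Supplementary Material.

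## 2 Model and Estimands

### 2.1 Model

We observe $n$ independent copies of $(Z,A,Y)$, where $Z$ is a scalar instrument and

$$A=\mathbb 1\{\pi(Z)>V\},\qquad Y=AY_1+(1-A)Y_0 .$$

Here $V$ is uniform on $[0,1]$, $Z$ is independent of $(Y_0,Y_1,V)$, and the propensity score $\pi$ is unknown and nondecreasing. We call $\pi$ and the law of $Z$ the *first stage*.

Let $\mathcal M_S$ be the set of such distributions in which $Y_0,Y_1\in[0,1]$ and the response curves $m_a(v)=E[Y_a\mid V=v]$ are polynomials of degree at most $S$. Apart from the bound on the outcome, this is the general model of Patel et al. within one covariate stratum. Section 4.3 restores the covariates.

The data are linked to the integrated curves

$$M_1(v)=\int_0^v m_1,\qquad M_0(v)=\int_v^1 m_0$$

through $E[Y\mathbb 1\{A=a\}\mid Z]=M_a(\pi(Z))$. Both curves are therefore point identified whenever $\pi(Z)$ has a density.

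### 2.2 Target Estimands

We consider the average treatment effect (ATE), the average effects on the treated (ATT) and untreated (ATU), and average selection on gains (ASG). Table 1 expresses them through $\mu_a=E[Y_a]$, $E[Y]$ and $q=P(A=1)$.

Suppose that $M_0$ and $M_1$ were known on an interval $[\ell,r]$, with no functional form imposed. The resulting bounds would be

$$\mu_1\in M_1(r)+[0,1-r],\qquad \mu_0\in M_0(\ell)+[0,\ell].\tag{1}$$

For each estimand J, let $\Theta_{\rm J}$ be the interval implied by (1), and let $w_{\rm J}$ be its width.

| Estimand J | $\theta_{\rm J}$ | Width $w_{\rm J}$ |
|---|---|---|
| ATE | $\mu_1-\mu_0$ | $\ell+1-r$ |
| ATT | $(E[Y]-\mu_0)/q$ | $\ell/q$ |
| ATU | $(\mu_1-E[Y])/(1-q)$ | $(1-r)/(1-q)$ |
| ASG | $\theta_{\rm ATT}-\theta_{\rm ATU}$ | $w_{\rm ATT}+w_{\rm ATU}$ |

Table 1. The estimands and the widths of their bounds.

### 2.3 Instrument Strength

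The following conditions apply to all asymptotic statements. The order $S=S_n$ satisfies $S\to\infty$ and $S=n^{o(1)}$. The data come from a sequence $\mathcal P_n$ in which the law of $(Y_0,Y_1,V)$ is fixed and has polynomial response curves $m_a^\circ$, for example linear ones.

We require some noise in the outcome: for some $c_0>0$ and some nondegenerate distribution $G$ on $[0,1]$, the law of $Y_a$ given $V=v$ dominates $c_0G$ for all $a$ and $v$. This covers binary outcomes with $0<m_a^\circ<1$ on $[0,1]$, and outcomes whose conditional densities are bounded below on a common interval.

The first stage may change with $n$. We assume that $\pi_n(Z)$ has a density $f_n$, converges in distribution, and follows one of two designs.

**Design A (stable range).** There are $0<\underline p<\overline p<1$ and a continuous unimodal function $\phi:[\underline p,\overline p]\to[0,1]$, positive in the interior, such that

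$$nf_n(v)=n^{\phi(v)+o(1)}\quad\text{uniformly on }[\underline p,\overline p].$$

The expected number of sample propensity scores outside this interval is at most $n^{o(1)}$, and the expected number outside any fixed neighbourhood of it tends to zero. Finally, $\log n/(2S)\to\tau\in[0,\infty]$. We set $\phi=0$ outside $[\underline p,\overline p]$ and let $p$ be a mode of $\phi$.

A fixed density that is bounded above and away from zero on its support $[\underline p,\overline p]$ gives $\phi=1$ there. Other profiles describe thin tails.

**Design B (vanishing range).** There are $p\in(0,1)$ and $\Delta_n\to0$ such that, for each $\epsilon\in(0,1)$,

$$nP\big(|\pi_n(Z)-p|>\Delta_n^{1-\epsilon}\big)\to0,\qquad f_n\ge n^{-\epsilon}\ \text{ on }\{|v-p|\le\Delta_n^{1+\epsilon}\}\ \text{ for large }n.$$

Moreover,

$$k_n=\frac{\log n}{2\log(1/\Delta_n)}\to\infty,\qquad k_n/S\to\kappa\in[0,\infty].$$

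We set $\underline p=\overline p=p$.

On a logarithmic scale, $\Delta_n$ is the share of compliers between the lowest and highest observed instrument values. Since $\Delta_n^{k_n}=n^{-1/2}$, the number $k_n$ roughly counts the Taylor coefficients at $p$ that rise above sampling noise.

## 3 Limits of Estimation and Inference

### 3.1 The Reach of a Polynomial Model

In Design A with $\tau<\infty$, put $\psi=\tau\phi$ and $\kappa=0$. In Design B with $\kappa<1$, put $\psi=0$. By Lemma 1, there is a unique function

$$u(z)=c+\kappa\log|z-p|+\int\log|z-t|\,d\nu(t),\tag{2}$$

with $\nu$ a positive measure of mass $1-\kappa$ on $[0,1]$, such that

$$u\le-\psi\ \text{ on }[0,1],\qquad u=-\psi\ \text{ on }\operatorname{supp}\nu.\tag{3}$$

Informally, $e^{Su(v)}$ is the largest change in $M_a(v)$ that respects the outcome bounds and escapes detection. The *reach* is the interval $[\ell,r]$ with

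$$\ell=\max\{v\in[0,\underline p]:u(v)=0\},\qquad r=\min\{v\in[\overline p,1]:u(v)=0\}.$$

We take $\ell=0$ or $r=1$ when the corresponding set is empty, and $[\ell,r]=[0,1]$ when $\tau=\infty$ or $\kappa\ge1$.

From now on, $\Theta_{\rm J}$ and $w_{\rm J}$ are evaluated at the reach, the curves $m_a^\circ$, and the limits of $E[Y]$ and $q$. We also define the minimax risk

$$\mathcal R_n({\rm J})=\inf_{\widehat\theta}\ \sup\ E|\widehat\theta-\theta_{\rm J}|,$$

where the supremum is over members of $\mathcal M_S$ with the first stage of $\mathcal P_n$.

**Proposition 1 (Lower bound).** *Under the conditions of Section 2.3, let $t$ be an interior point of $\Theta_{\rm J}$. For large $n$ there are $\mathcal Q_n\in\mathcal M_S$, with the first stage of $\mathcal P_n$, such that $\theta_{\rm J}(\mathcal Q_n)=t$ and the total variation distance between the laws of the two samples tends to zero. Hence every confidence set with asymptotic coverage $1-\alpha$ uniformly over $\mathcal M_S$ contains $t$ with $\mathcal P_n$-probability at least $1-\alpha-o(1)$. Moreover, $\liminf\mathcal R_n({\rm J})\ge w_{\rm J}/2$.*

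The bound applies even when the propensity score is known. No correction for first stage estimation can remove it.

### 3.2 An Interval that Attains the Bound

Put $N=S+1$ and $L=N^4$. Sort the sample by $Z$ and divide it into consecutive blocks of size $L$, dropping any remainder. Let $\bar A_j$ and $\bar W_{aj}$ be the means of $A$ and $Y\mathbb 1\{A=a\}$ in block $j$.

For a polynomial $M$ of degree at most $N$, let $M^*$ be the polynomial of degree at most $N$ that satisfies

$$E\big[M^*\big({\rm Bin}(L,v)/L\big)\big]=M(v)\quad\text{for all }v\in[0,1].$$

Consider a candidate curve $m_a$ of degree at most $S$ that maps $[0,1]$ into $[0,1]$. We *accept* it if its integrated curve satisfies

$$\Big|\sum_{j\in I}\{M_a^*(\bar A_j)-\bar W_{aj}\}\Big|\le 9L\sqrt{|I|\log n}\tag{4}$$

for every run $I$ of consecutive blocks. This is a multiscale residual check in the style of Davies and Kovac (2001).

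Let $\mu_a=\int_0^1m_a$ range over the accepted candidates, and let $E[Y]$ and $q\in(0,1)$ range within $\sqrt{\log n/n}$ of their sample values. Define $\widehat C_{\rm J}$ as the smallest closed interval containing the resulting values of $\theta_{\rm J}$ in $[-2,2]$, or as $\{0\}$ if there are none. The construction uses no knowledge of the design.

**Proposition 2 (Attainment).** *If $S\ge1$ and $n\ge(S+1)^4$, then $\widehat C_{\rm J}$ has coverage at least $1-5n^{-2}$ throughout $\mathcal M_S$. Under the conditions of Section 2.3, its endpoints converge in $\mathcal P_n$-probability to those of $\Theta_{\rm J}$, and*

$$\mathcal R_n({\rm J})\to w_{\rm J}/2 .$$

*The midpoint of $\widehat C_{\rm J}$ attains this limiting risk.*

### 3.3 Thresholds, Widths and Rates

In the two leading cases, the reach is determined by two scalar conditions.

**Proposition 3 (Equations for the reach).**

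*(i) In Design B with $0<\kappa<1$, the reach is given by the unique pair $0\le\ell<p<r\le1$ such that*

$$(p-\ell)(r-p)=\kappa^2p(1-p)\tag{5}$$

*and the principal value*

$${\rm p.v.}\int_\ell^r\sqrt{\frac{(v-\ell)(r-v)}{v(1-v)}}\,\frac{dv}{v-p}\tag{6}$$

*is zero if $\ell>0$ and $r<1$, nonpositive if $r=1$, and nonnegative if $\ell=0$. With $\omega=\{1-p(1-\kappa^2)\}^{1/2}$, we have $r=1$ exactly when*

$$\log\frac{1+\omega}{1-\omega}\le\kappa\log\frac{\omega+\kappa}{\omega-\kappa}.\tag{7}$$

*(ii) In Design A with $\phi=1$ on $[\underline p,\overline p]$ and $0<\tau<\infty$, the reach is given by the unique pair $0\le\ell<\underline p$, $\overline p<r\le1$ such that*

$$\int_\ell^{\underline p}W\le\tau,\qquad\int_{\overline p}^rW\le\tau,\qquad W(v)=\sqrt{\frac{(v-\ell)(r-v)}{v(1-v)(v-\underline p)(v-\overline p)}},\tag{8}$$

*with equality in the first condition if $\ell>0$ and in the second if $r<1$.*

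In Design B we have $q=p$, so Table 1 and (5) give

$$\boxed{(1-w_{\rm ATT})(1-w_{\rm ATU})=\min(1,\kappa)^2.}$$

This identity does not involve the treatment prevalence or the shape of the instrument's distribution. It has three consequences.

- The ATE and ASG can be estimated uniformly consistently exactly when $\kappa\ge1$, so the critical order is $k_n$.
- If $p=1/2$, symmetry gives $w_{\rm ATE}=w_{\rm ATT}=w_{\rm ATU}=(1-\kappa)_+$. At twice the critical order, the best intervals are half as wide as those available without an instrument.
- If (7) holds, the ATU remains consistently estimable while $w_{\rm ATT}=1-\kappa^2$. This occurs, for example, at $p=0.9$ and $\kappa=1/2$.

In the setting of part (ii), the ATE can be estimated uniformly consistently exactly when

$$\tau\ge\operatorname{arccosh}\frac{1+|1-\underline p-\overline p|}{\overline p-\underline p}.$$

The classical Chebyshev calculation corresponds to replacing $W$ by $\{(v-\underline p)(v-\overline p)\}^{-1/2}$. Once consistency fails, $W$ is strictly smaller than this, so that calculation understates the reach.

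The same function $u$ gives the rate when estimation is consistent.

**Proposition 4 (Rates).** *In Design A with $0<\tau<\infty$, put $e_{\rm ATT}=u(0)$, $e_{\rm ATU}=u(1)$ and $e_{\rm ATE}=e_{\rm ASG}=\max\{u(0),u(1)\}$. If $e_{\rm J}<0$, then*

$$\mathcal R_n({\rm J})=n^{e_{\rm J}/(2\tau)+o(1)},$$

*and $e_{\rm J}/(2\tau)>-1/2$. If $\tau=\infty$, then $\mathcal R_n({\rm J})\le n^{-1/2+o(1)}$ for every J.*

## 4 Application: Genetic Risk Scores

### 4.1 The Tails of a Gaussian Score

Consider the first stage that Patel et al. use within each stratum of their simulations:

$$Z\sim N(0,1),\qquad\pi_n(Z)=\Phi(\eta_0+\eta_nZ),\qquad\eta_n>0.$$

A change of variables and the Gaussian tail bound give two cases, both with $p=\Phi(\eta_0)$. If $\eta_n\sqrt{2\log n}\to0$ and $\eta_n=n^{-o(1)}$, Design B holds with $\Delta_n=\eta_n\sqrt{2\log n}$. If $\eta_n\sqrt{2\log n}\to\rho\in(0,\infty)$, Design A holds with

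$$[\underline p,\overline p]=[\Phi(\eta_0-\rho),\Phi(\eta_0+\rho)],\qquad\phi(v)=1-\{\Phi^{-1}(v)-\eta_0\}^2/\rho^2.$$

Patel et al. stress that propensity scores are poorly estimated in the tails of the score. Trimming those tails might seem a natural remedy, but it can remove all of the useful information.

**Proposition 5 (Trimming).** *In this model, with outcomes as in Section 2.3, suppose that $\eta_n\sqrt{2\log n}\to\rho\in(0,\infty)$ and*

$$\frac{\log n}{\log\log n}\ll S\ll\log n .$$

*With the full sample, all four minimax risks are at most $n^{-1/2+o(1)}$. If the outcomes of individuals with $|Z|>z_0$ are discarded, for any fixed $z_0>0$, the risks tend to $1/2$ for the ATE, ATT and ATU, and to $1$ for the ASG. These limits are attained without using the instrument.*

### 4.2 Reverse Selection on Gains

Take Design B with $p=1/2$ and $\kappa<1$. Let the true curves be $m_a^\circ(v)=\alpha_a+\zeta_a(v-1/2)$, with $\zeta=\zeta_0-\zeta_1>0$. The ASG tends to $\zeta/2$, which for a harmful outcome is reverse selection on gains. Substitution in (1) gives

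$$\min\Theta_{\rm ASG}=\tfrac14\zeta(1+\kappa^2)-(2-\alpha_0-\alpha_1)(1-\kappa).$$

If this quantity is positive, $\widehat C_{\rm ASG}$ detects reverse selection with probability tending to one. If it is negative, no test of $\theta_{\rm ASG}\le0$ that is uniformly valid over $\mathcal M_S$ has asymptotic power above its level.

### 4.3 Covariates and Additive Separability

Let a covariate $X$, such as sex, take $K$ values with fixed positive probabilities. With full interactions, each stratum has its own polynomial curves. Under additive separability, the curves of different strata differ only by constants within each treatment arm.

**Proposition 6 (Value of separability).** *Suppose that each stratum satisfies Section 2.3 under Design B, with a common $\Delta_n$ and distinct centres $p_1,\dots,p_K$, and that the true curves are separable.*

*(i) In the model with full interactions, the minimax risk for the ATE tends to $\frac12\sum_xP(X=x)(\ell_x+1-r_x)$, where $[\ell_x,r_x]$ is the reach in stratum $x$. This is zero exactly when $\kappa\ge1$.*

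*(ii) In the separable model, the risk tends to zero if $\kappa>1/K$, and stays bounded away from zero if $\kappa<1/K$.*

Under these conditions, separability raises the critical order from $k_n$ to $Kk_n$.

## 5 Conclusion

We have shown three things for bounded outcomes and the designs of Section 2.3. First, a polynomial MTE model of growing order supports exactly the same limiting conclusions about the four estimands as a nonparametric model with propensity range $[\ell,r]$. Second, with a vanishing complier share, the critical order is $\log n/\{2\log(1/\Delta_n)\}$, and the loss beyond it follows a product formula. Third, the tails of a Gaussian score can raise the critical order by an unbounded factor, while separability multiplies it by the number of strata with distinct centres.

The results are asymptotic in $S$ and suppress polynomial factors in $S$. They do not contradict fixed-order findings such as the linear analysis of Patel et al., and they are not a numerical rule for choosing $S$ in a given cohort. Our interval establishes attainability, but its constants are too conservative for routine use. The exact limiting widths under separability remain open.

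# Supplementary Material

## Notation and Preliminaries

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. For a finite positive measure $\sigma$ on $[0,1]$, write $u_\sigma(z)=\int\log|z-t|\,d\sigma(t)$. By the *mirror* of an argument we mean the same argument with the treatment arms exchanged and $v$ replaced by $1-v$. We use five standard facts.

**(F1) Markov's inequality.** If $\deg D\le N$ and $B$ is an interval, then $\max_B|D'|\le2N^2|B|^{-1}\max_B|D|$.

**(F2) Bernstein's growth bound.** If $\deg D\le N$ and $z\in\mathbb C$, then
$$|D(z)|\le(1+2|z-x|/h)^N\max_{[x-h,x+h]}|D|.$$

**(F3) Maximum principle.** Let a compact set have positive capacity. A subharmonic function on its complement that is bounded above, and has upper limit at most zero at every finite boundary point, is at most zero (Ransford, 1995, Chapter 3).

**(F4) Continuity principle.** If the restriction of $u_\sigma$ to $\operatorname{supp}\sigma$ is finite and continuous, then $u_\sigma$ is continuous on $\mathbb C$ (Ransford, 1995, Theorem 3.1.3).

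**(F5) Weighted equilibrium.** Let $\Omega:[0,1]\to[-\infty,\infty)$ be upper semicontinuous and finite on some interval. There are a probability measure $\sigma$ and a constant $c$ such that $c+u_\sigma+\Omega\le0$ on $[0,1]$ outside a set of capacity zero, and $c+u_\sigma+\Omega\ge0$ everywhere on $\operatorname{supp}\sigma$ (Saff and Totik, 1997, Theorem I.1.3).

## Useful Lemmas

**Lemma 1.** *Conditions (2)–(3) have a unique solution, and $u_\nu$ is continuous. If $r<1$, then $u=0$ on $[r,1]$ and $[r,1]\subset\operatorname{supp}\nu$. The mirror statement holds if $\ell>0$.*

*Proof.* Apply (F5) with $\Omega=(\psi+\kappa\log|v-p|)/(1-\kappa)$ and multiply by $1-\kappa$. This gives $u$ of the form (2), with $u\ge-\psi$ on the support and $u\le-\psi$ almost everywhere on $[0,1]$.

There is an absolute constant $C$ with $h^{-1}\int_0^h\log|s-t|\,ds\ge\log|t|-C$ for all $h>0$ and real $t$. By Fatou's lemma, $u(v)$ is therefore at most the lower limit of the averages of $u$ over shrinking intervals on either side of $v$. At each point, $\psi$ is continuous from at least one side within $[0,1]$. Hence $u\le-\psi$ everywhere, which proves (3).

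Now let $u$ be any solution. If $\psi$ jumps at $\underline p$ or $\overline p$, then $u<0$ near that point by upper semicontinuity, so no nearby point outside $[\underline p,\overline p]$ is in the support. If $\kappa>0$, then $p$ is not in the support. Thus $u_\nu$ is continuous on the support, and (F4) applies. For two solutions, $u_1-u_2$ is subharmonic off $\operatorname{supp}\nu_2$, bounded, and nonpositive on that support. By (F3) and symmetry, $u_1=u_2$.

Finally, $u$ is strictly concave on every open interval in $(\overline p,\infty)$ that misses the support. Suppose that $u(v)<0$ for some $v\in(r,1]$. The maximal interval around $v$ on which $u<0$ is bounded, because $u(r)=0$ and $u\to\infty$ at infinity. It misses the support, and $u$ vanishes at both of its ends, contradicting concavity. So $u=0$ on $[r,1]$, and strict concavity excludes gaps in the support there. ∎

When $\psi=0$ and $\kappa=0$, the solution is the Green function of the complement of $[0,1]$, which vanishes on $[0,1]$. In that case $[\ell,r]=[\underline p,\overline p]$.

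**Lemma 2.** *Let $\sigma$ have mass $|\sigma|>0$ and a continuous potential, and let $v_*\notin\operatorname{supp}\sigma$. As $s\to\infty$, there are real monic polynomials $Q_s$ of degree $\lfloor s|\sigma|\rfloor$ such that $\log|Q_s|\le su_\sigma+o(s)$ uniformly on $[0,1]$, and $\log|Q_s(v_*)|=su_\sigma(v_*)+o(s)$.*

*Proof.* Place the zeros at equally spaced quantiles of $\sigma$. They lie in the support, and their counting measures divided by $s$ converge weakly to $\sigma$. This gives the claim at $v_*$. If $v_s\to v$, truncating the logarithm from below and then removing the truncation gives $\limsup s^{-1}\log|Q_s(v_s)|\le u_\sigma(v)$. Compactness and continuity of $u_\sigma$ make the bound uniform. ∎

The next lemma is the main construction. It hides a step in the response curve just beyond the reach.

**Lemma 3.** *Suppose that $r<1$, and fix $y\in(0,1)$. For each sufficiently small $\epsilon>0$ and all large $n$, there is a polynomial $D=D_n$ of degree at most $S$, with $D(0)=0$, such that:*

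*(i) $0\le m_1^\circ+D'\le1$ on $[0,1]$, and $D'\to0$ uniformly on $[0,r+\epsilon]$;*

*(ii) $|D(1)-\int_r^1(y-m_1^\circ)|\le C\epsilon$, with $C$ independent of $\epsilon$;*

*(iii) $nE[D(\pi_n(Z))^2]\to0$.*

*Proof.* *Step 1: a peak.* Put $v_*=r+3\epsilon/2$ and $U=(v_*-\epsilon/6,v_*+\epsilon/6)$. By Lemma 1, $\lambda=\nu(U)>0$. Let $\sigma$ be the restriction of $\nu$ to the complement of $U$. Its potential is continuous, since $u_\sigma$ and $u_{\nu-\sigma}$ are upper semicontinuous with a continuous sum. Define

$$\widetilde u(v)=c+\lambda\log(\epsilon/3)+\kappa\log|v-p|+u_\sigma(v).$$

This replaces $|v-t|$ by $\epsilon/3$ for $t\in U$ in (2). Therefore $\widetilde u(v_*)\ge\lambda\log2$, while $\widetilde u\le u$ outside the window $(r+\epsilon,r+2\epsilon)$.

In Design A put $\delta=0$. In Design B choose $\delta\in(0,\lambda)$. In both cases we can arrange that $\beta=\lambda\log2+\delta\log|v_*-p|>0$. With $Q_{S/2}$ from Lemma 2, set

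$$R(v)=e^{S\{c+\lambda\log(\epsilon/3)\}}\,(v-p)^{2\lceil(\kappa+\delta)S/2\rceil}\,Q_{S/2}(v)^2 .$$

This polynomial is nonnegative and has degree at most $(1-\lambda+\delta)S+2$. It satisfies $R(v_*)\ge e^{\beta S-o(S)}$. On the part of $[0,1]$ outside the window, $R(v)\le|v-p|^{\delta S}e^{Su(v)+o(S)}$.

*Step 2: a step.* By (F1), $\int_0^1R\ge\|R\|/(8S^2)$. Let $H(v)=\int_p^vR\big/\int_0^1R$. Outside the window, for large $n$,

$$0\le H'(v)\le e^{-\beta S/2}|v-p|^{\delta S}e^{Su(v)}\le e^{-\beta S/2}.\tag{S1}$$

Thus $H\to0$ uniformly on $[0,r+\epsilon]$ and $H\to1$ uniformly on $[r+2\epsilon,1]$. Also $0\le H\le1$ on $[p,1]$.

*Step 3: the perturbation.* Let $\Gamma(v)=\int_r^v(y-m_1^\circ)$. Choose a fixed polynomial $\chi$ within $\epsilon$ of $(\Gamma(v)/v)'$ on $[r,1]$, and define

$$D(v)=v\int_p^v\chi(t)H(t)\,dt .$$

Then $D(0)=0$, the degree is at most $S$ for large $n$, and $D'\to0$ uniformly on $[0,r+\epsilon]$.

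On $[r,1]$, for large $n$ and with constants independent of $\epsilon$, we have $\int_p^v\chi H=\Gamma(v)/v+O(\epsilon)$ and $(1-H)\Gamma=O(\epsilon)$. The first relation gives (ii). Together they give

$$D'=H\{\Gamma/v+v(\Gamma/v)'\}+O(\epsilon)=H\,(y-m_1^\circ)+O(\epsilon).$$

So $m_1^\circ+D'$ is within $O(\epsilon)$ of a convex combination of $m_1^\circ$ and $y$. The noise condition keeps $m_1^\circ$ away from $0$ and $1$, and (i) follows.

*Step 4: the size of $D$ at the data.* By (i), $\|D\|\le1$. Scores above $r+\epsilon$ therefore contribute $o(1)$ to the quantity in (iii).

In Design A, unimodality gives $\psi(t)\ge\psi(v)$ for $t$ between $p$ and $v$. Integrating (S1) twice and using (3),

$$|D(v)|\le C_\epsilon\, e^{-\beta S/2-S\psi(v)}\qquad(v\le r+\epsilon).$$

Since $\log n=2\tau S+o(S)$, we have $nf_ne^{-2S\psi}=e^{o(S)}$ uniformly on $[\underline p,\overline p]$. The expected number of scores elsewhere is also at most $e^{o(S)}$. This gives (iii).

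In Design B, $e^{u(v)}\le C|v-p|^\kappa$, so $|D(v)|\le C_\epsilon C^S|v-p|^{(\kappa+\delta)S}$ for $v\le r+\epsilon$. Choose $\epsilon'>0$ with $(1-\epsilon')(\kappa+\delta)\ge\kappa+\delta/2$. For $|v-p|\le\Delta_n^{1-\epsilon'}$,

$$|D(v)|\le C_\epsilon C^S\Delta_n^{(\kappa+\delta/2)S}=o(\Delta_n^{k_n})=o(n^{-1/2}).$$

The expected number of other scores tends to zero, which again gives (iii). ∎

**Lemma 4.** *Let $c_1=c_0\operatorname{var}(G)$, and fix $b_0\in(0,\underline p)$ and $b_1\in(\overline p,1)$. Let $D_0,D_1$ be sequences of polynomials of degree at most $S+1$, with $D_1(0)=D_0(1)=0$. Suppose that:*

- *$m_1=m_1^\circ+D_1'$ and $m_0=m_0^\circ-D_0'$ map $[0,1]$ into $[0,1]$;*
- *$|D_1'|\le c_1$ on $[0,b_1]$ and $|D_0'|\le c_1$ on $[b_0,1]$;*
- *$nE[D_a(\pi_n(Z))^2]\to0$ for $a=0,1$.*

*Then there is $\mathcal Q_n\in\mathcal M_S$ with the first stage of $\mathcal P_n$ whose squared Hellinger distance from $\mathcal P_n$, for one observation, is $o(1/n)$. It changes $\mu_1$ by $D_1(1)$, $\mu_0$ by $D_0(0)$, and $E[Y]$ by $o(n^{-1/2})$.*

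*Proof.* Let $\bar y$ be the mean of $G$, and put $\xi(dy)=(y-\bar y)G(dy)/\operatorname{var}(G)$. This signed measure has mass zero and first moment one, and $c_1|\xi|\le c_0G$.

For $v\le b_1$, add $D_1'(v)\xi$ to the law of $Y_1$ given $V=v$. For $v>b_1$, use the Bernoulli law with mean $m_1(v)$. Apply the mirror construction to $Y_0$, and make the two outcomes independent given $V$.

Given $\pi_n(Z)=v\in[b_0,b_1]$, the subprobability law of $Y$ on $\{A=a\}$ changes by $D_a(v)\xi$. Under $\mathcal P_n$ this law dominates $c_0\min(b_0,1-b_1)G$. The conditional chi-squared divergence is therefore at most $C\{D_0(v)^2+D_1(v)^2\}$. It follows that the squared Hellinger distance is at most

$$CE\big[(D_0^2+D_1^2)(\pi_n(Z))\big]+2P(\pi_n(Z)\notin[b_0,b_1])=o(1/n).$$

The remaining claims hold because $M_a$ changes by $D_a$. ∎

**Lemma 5.** *Let the data come from any member of $\mathcal M_S$, with $S\ge1$ and $n\ge L$. With probability at least $1-n^{-2}$, both true curves are accepted.*

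*Suppose also that the first stage follows Design A or B. Then there is a sequence $\epsilon_n\to0$, not depending on the outcome law, such that the following holds for large $n$ with probability at least $1-2n^{-2}$. Every difference $D$ between an accepted integrated curve and the true one satisfies*

$$\begin{aligned}|D|&\le n^{-\phi/2+\epsilon_n}&&\text{on }[\underline p,\overline p]&&\text{in Design A},\\ |D|&\le n^{-1/2+\epsilon_n}&&\text{on }[p-h_n,p+h_n],\quad h_n=\Delta_n^{1+\epsilon_n},&&\text{in Design B}.\end{aligned}\tag{S2}$$

*Proof.* The Bernstein operator $(\mathcal BM)(v)=E[M({\rm Bin}(L,v)/L)]$ maps polynomials of degree at most $N$ into the same space. By Taylor's theorem and (F1),

$$\|\mathcal BM-M\|\le\|M''\|/(8L)\le\|M\|/2 .$$

Hence $M^*=\mathcal B^{-1}M$ exists, and $\|M^*\|\le2$ for every candidate.

Condition on the instruments, so that the blocks are independent. Let $v_j$ be the smallest propensity score in block $j$ and $d_j$ the range of its scores. Monotonicity gives $\sum_jd_j\le1$.

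Replacing each $A_i$ in block $j$ by $\mathbb 1\{v_j>V_i\}$ changes $\bar A_j$ with probability at most $Ld_j$. Thus $|E[M^*(\bar A_j)]-M(v_j)|\le4Ld_j$. The mean of $\bar W_{aj}$ is within $d_j$ of the true integrated curve at $v_j$.

Apply Hoeffding's inequality over all runs $I$ to the $L+3$ sequences $\bar W_{0j}$, $\bar W_{1j}$ and $\mathbb 1\{\bar A_j=i/L\}$, $0\le i\le L$. Every centred sum is at most $\sqrt{2|I|\log n}$ in absolute value, except with probability at most $2(L+3)(n/L)^2n^{-4}\le n^{-2}$. On this event, simultaneously for all candidates and runs,

$$\Big|\sum_{j\in I}\{M_a^*(\bar A_j)-\bar W_{aj}-D(v_j)\}\Big|\le5L+(2L+3)\sqrt{2|I|\log n}\le9L\sqrt{|I|\log n}.$$

So the true curves satisfy (4), and every accepted candidate satisfies

$$\Big|\sum_{j\in I}D(v_j)\Big|\le18L\sqrt{|I|\log n}.\tag{S3}$$

Let $B_n$ be an interval with $\Lambda=n|B_n|\inf_{B_n}f_n$ at least a fixed positive power of $n$. Divide it into $4N^2$ equal cells. By Chernoff's bound, with probability $1-o(n^{-2})$ each cell contains at least $\Lambda/(8N^2)$ sample scores. Each then contains a run of at least $\Lambda/(16N^2L)$ of the points $v_j$.

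By (F1), on a cell containing a maximizer of $|D|$ over $B_n$, the polynomial $D$ has constant sign and at least half its maximal size. Applying (S3) to that cell gives

$$\max_{B_n}|D|\le144NL^{3/2}\sqrt{\log n/\Lambda}=n^{o(1)}\Lambda^{-1/2}.$$

Fix $\epsilon\in(0,1)$. In Design A, partition $[\underline p,\overline p]$ into finitely many intervals on each of which $\phi$ varies by at most $\epsilon$. Use the last bound where $\min\phi\ge\epsilon$, and $\|D\|\le1$ elsewhere. In Design B, take $B_n=\{|v-p|\le\Delta_n^{1+\epsilon}\}$, for which $\Lambda\ge n^{1-\epsilon-o(1)}$ because $k_n\to\infty$. This proves (S2) with $\epsilon$ in place of $\epsilon_n$. Now let $\epsilon_n\to0$ sufficiently slowly. ∎

**Lemma 6.** *Consider polynomials $D$ of degree at most $N$ that satisfy (S2), $\|D\|\le1$ and $\|D'\|\le1$. Uniformly over them, $\max_{[\ell,r]}|D|\to0$. In Design A, moreover, $|D|\le e^{Su+o(S)}$ on $[0,1]$ if $0<\tau<\infty$, and $\|D\|\le n^{-1/2+o(1)}$ if $\tau=\infty$.*

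*Proof.* Because of the Lipschitz bound, the first claim need only be checked on a dense subset of $[\ell,r]$. If $\tau=0$ in Design A, or $\kappa=0$ in Design B, it follows directly from (S2).

In Design A with $0<\tau<\infty$, we have $N^{-1}\log|D|\le-\psi+o(1)=u+o(1)$ on $\operatorname{supp}\nu$. The function $N^{-1}\log|D|-u$ is subharmonic off the support and bounded above. By (F3), it is at most $o(1)$ everywhere. Since $u<0$ on $(\ell,r)$, both claims follow.

Suppose that $\tau=\infty$. The maximum of $\phi$ is one, because $f_n$ has mass $1-o(1)$ on $[\underline p,\overline p]$. Apply (F2) on a fixed interval where $\phi>1-\epsilon$. The growth factor is $C_\epsilon^N=n^{o(1)}$, and $\epsilon$ is arbitrary.

In Design B with $0<\kappa<1$, (S2) and (F2) give

$$N^{-1}\log|D(z)|\le(\kappa+o(1))\log h_n+\log3\qquad(|z-p|\le h_n).\tag{S4}$$

Let $g$ be the Green function, with pole at $p$, of the complement of $\operatorname{supp}\nu$ in the Riemann sphere. It is nonnegative and equals $-\log|z-p|+O(1)$ near $p$. For fixed $\delta>0$, consider

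$$N^{-1}\log|D|-u-\delta g .$$

This is subharmonic and bounded above outside the support and the disc $|z-p|\le h_n$. Its upper limits on the support are nonpositive. On the circle it is at most $(\delta+o(1))\log h_n+O(1)$, which is eventually negative. By (F3), $|D|\le e^{N(u+\delta g)}$ on this domain. For fixed $v\in(\ell,r)\setminus\{p\}$, a small $\delta$ makes the exponent negative.

If $\kappa\ge1$, the same argument applies with any $\kappa'\in(0,1)$ in place of $\kappa$. By (5), whose proof below uses only Lemma 1, the reach for $\kappa'$ tends to $[0,1]$ as $\kappa'\uparrow1$. ∎

## Proof of Proposition 1

If $r<1$, take $D_1$ from Lemma 3, and otherwise set $D_1=0$. Obtain $D_0$ by the mirror construction. Lemma 4 applies with $b_0$ and $b_1$ sufficiently close to $\underline p$ and $\overline p$.

The new value of $\mu_1$ is $\int_0^rm_1^\circ+y(1-r)+O(\epsilon)$, and $\mu_0$ can be moved independently in the same way. By choosing the two levels and then $\epsilon$, we can approximate any point of the rectangle (1).

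There are therefore two alternatives whose estimands lie on opposite sides of $t$ for large $n$. Mix their laws of $(Y_0,Y_1,V)$. The mixture belongs to $\mathcal M_S$, and $\theta_{\rm J}$ is affine in the mixing weight because $q$ is unchanged. Some weight gives exactly $t$. Squared Hellinger distance is convex, so it remains $o(1/n)$, and the total variation distance between the samples tends to zero.

The claim about confidence sets follows at once. For the risk, take two such sequences with values $t_1<t_2$. Their sample laws are at total variation distance $o(1)$, so any estimator has risk at least $(t_2-t_1)/2-o(1)$ under one of them. Let $t_1$ and $t_2$ approach the endpoints of $\Theta_{\rm J}$. ∎

## Proof of Proposition 2

By Lemma 5, the true curves are accepted except with probability $n^{-2}$. By Hoeffding's inequality, each of the intervals for $E[Y]$ and $q$ fails with probability at most $2n^{-2}$. This proves the coverage claim.

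By Lemmas 5 and 6, with probability $1-O(n^{-2})$, every accepted candidate has $M_1(r)$, or $M_0(\ell)$, within $o(1)$ of the true value. Candidates take values in $[0,1]$, so their means satisfy (1) up to $o(1)$. Thus $\widehat C_{\rm J}$ has length at most $w_{\rm J}+o(1)$, uniformly over outcome laws. Its midpoint has maximal risk at most $w_{\rm J}/2+o(1)$, which matches Proposition 1.

Under $\mathcal P_n$, the same argument places $\widehat C_{\rm J}$ in a vanishing neighbourhood of $\Theta_{\rm J}$. By Proposition 1, it also contains each interior point of $\Theta_{\rm J}$ with probability tending to one. The endpoints therefore converge. ∎

## Proof of Proposition 3

*The support.* The measure $\nu$ has no atoms, so its support has no isolated points. By Lemma 1 and (3), the support in case (i) consists of those of $[0,\ell]$ and $[r,1]$ that are nondegenerate.

In case (ii), $u\ge-\tau$ on the support, and hence everywhere by (F3). So $u=-\tau$ on $[\underline p,\overline p]$, and strict concavity of $u$ off the support adds this whole interval to it. In both cases the support is a finite union of intervals, which we call bands, and $u$ is constant on each.

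*The Cauchy transform.* We use a standard reflection argument. Let

$$F(z)=2\partial_zu=\frac{\kappa}{z-p}+\int\frac{d\nu(t)}{z-t}.$$

By Schwarz reflection, the boundary values of $F$ on the two sides of the interior of a band are purely imaginary and opposite. Thus $F^2$ continues holomorphically across it.

At a band endpoint $e$, write $z=e\pm s^2$, with the sign chosen so that the band corresponds to imaginary $s$. Reflection and the symmetry $u(\bar z)=u(z)$ give

$$u(z)-u(e)=\operatorname{Re}(a_1s+a_3s^3+\cdots),\qquad\operatorname{Re}s>0,$$

with real coefficients. So $F^2$ has at most a simple pole at $e$, and it vanishes there if $a_1=0$.

At $e=r<1$, the inequality $u\le0$ to the left of $r$ gives $a_1\le0$. The inequality $u(r+iy)\ge u(r)$, immediate from (2), gives $a_1\ge0$. Hence $F^2(r)=0$. Similarly, $F^2(\ell)=0$ if $\ell>0$. Since $F(z)\sim1/z$ at infinity, Liouville's theorem yields

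$$F(z)^2=\frac{(z-\ell)(z-r)}{z(z-1)(z-\underline p)(z-\overline p)}.\tag{S5}$$

When $\ell=0$ or $r=1$, the corresponding factors cancel.

*The equations.* On the real gaps between bands, $u'=F$. In case (i), the residue of $F$ at $p$ is $\kappa$, which gives (5). The principal value (6) equals $u(r)-u(\ell)$, which gives its sign conditions. In case (ii), $u'=-W$ on $(\ell,\underline p)$ and $u'=W$ on $(\overline p,r)$, the signs being forced by $u\ge-\tau$. The two integrals in (8) therefore equal $u(\ell)+\tau$ and $u(r)+\tau$.

*Uniqueness.* Conversely, take any pair satisfying the stated conditions, and define $F$ by (S5) with $F\sim1/z$. Its boundary values from above have argument $-\pi/2$ on every band. By Cauchy's formula, $F$ is the transform of the positive density $|F|/\pi$ on the bands, plus the atom $\kappa$ at $p$ in case (i).

The corresponding potential is constant on each band, decreasing on $(\ell,\underline p)$, and increasing on $(\overline p,r)$. The stated conditions allow $c$ to be chosen so that (3) holds. By Lemma 1, this potential is $u$, and the pair gives the reach.

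*Condition (7).* If $r=1$, then (5) gives $\ell=p(1-\kappa^2)$. The substitution $s=\sqrt{1-\ell/v}$ turns (6) into

$${\rm p.v.}\int_0^\omega\Big(\frac2{1-s^2}+\frac{2\kappa^2}{s^2-\kappa^2}\Big)ds=\log\frac{1+\omega}{1-\omega}-\kappa\log\frac{\omega+\kappa}{\omega-\kappa}.$$

By uniqueness, this pair gives the reach exactly when the expression is nonpositive. ∎

## Proof of Proposition 4

Let $0<\tau<\infty$ and suppose that $u(1)<0$. Then $1\notin\operatorname{supp}\nu$. Since $u\ge-\tau$ on the support and $u$ increases strictly to its right, $u(1)>-\tau$. The mirror statement holds for $u(0)$.

By Lemmas 5 and 6, with probability $1-O(n^{-2})$, accepted values of $\mu_1$ and $\mu_0$ have errors at most $e^{Su(1)+o(S)}$ and $e^{Su(0)+o(S)}$. The errors in $E[Y]$ and $q$ are $O(\sqrt{\log n/n})$. Table 1 gives the upper bounds. The case $\tau=\infty$ follows from the last claim of Lemma 6.

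For the lower bound, again suppose that $u(1)<0$. Apply Lemma 2 to $\nu$ with $v_*=1$, and put

$$D_1(v)=v\,e^{(c-\epsilon)S}Q_S(v),\qquad D_0=0 .$$

Then $|D_1|\le e^{-S\psi-\epsilon S+o(S)}$ on $[0,1]$. So $\|D_1'\|\to0$ by (F1), and $nE[D_1(\pi_n(Z))^2]\to0$ as in Step 4 of Lemma 3. Also

$$|D_1(1)|=e^{S\{u(1)-\epsilon\}+o(S)},$$

which is of larger order than $n^{-1/2}$ for small $\epsilon$.

Lemma 4 gives an alternative at total variation distance $o(1)$ that moves the ATU, ATE and ASG by this order. When $u(0)<0$, its mirror moves the ATT, ATE and ASG by $e^{S\{u(0)-\epsilon\}+o(S)}$. Apply the two-point bound and let $\epsilon\downarrow0$. ∎

## Proof of Proposition 5

The full sample follows Design A with $\tau=\infty$, so Proposition 4 gives the first claim.

Conditional on $|Z|\le z_0$, the first stage follows Design B with $\Delta_n=\eta_n$. Here $k_n\sim\log n/\log\log n$, so $\kappa=0$ and $\ell=r=p$. Take the outcome laws that Proposition 1 constructs for this conditional design, and combine them with the original first stage.

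The law of $(Z,A)$ is unchanged, so observations whose outcomes are discarded contribute nothing to the Hellinger distance. The trimmed samples are therefore at total variation distance $o(1)$. The estimands in the full and conditional populations differ by $o(1)$, because the integrated curves are 1-Lipschitz and $\pi_n(Z)\to p$ in probability in both.

Table 1 now gives the lower bounds $1/2$, $1/2$, $1/2$ and $1$. They are attained by the midpoints of the sample bounds based on $\mu_1\in E[AY]+[0,1-q]$ and $\mu_0\in E[(1-A)Y]+[0,q]$, which do not use $Z$. ∎

## Proof of Proposition 6

**(i) Full interactions.** With probability tending to one, all stratum sizes are of order $n$, which leaves $\kappa$ unchanged. For the upper bound, average the stratum midpoints from Proposition 2 using the sample shares. For the lower bound, apply Proposition 1 in all strata simultaneously, moving every stratum ATE toward the same end of its interval.

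**(ii) Separability with $\kappa>1/K$.** In each arm, choose any separable family of candidates that is accepted in every stratum. The true family qualifies with probability tending to one. Let $D_x$ be the error in the integrated curve of stratum $x$. Separability implies that $D_x''=R$ does not depend on $x$.

Since $h_n=n^{-o(1)}$, Lemma 5 and (F1) bound $|D_x|$, $|D_x'|$ and $|R|$ by $n^{-1/2+o(1)}$ on $[p_x-h_n,p_x+h_n]$. Fix a finite $\kappa'\in(1/K,\kappa]$, and consider

$$N^{-1}\log|R(z)|-K^{-1}\sum_x\log|z-p_x| .$$

As in (S4), this is at most $(\kappa'-1/K+o(1))\log h_n+O(1)$ on the circles $|z-p_x|=h_n$, and that bound tends to $-\infty$. By (F3), it also holds outside the circles. Thus $\|R\|\to0$. Since $D_x(p_x)$ and $D_x'(p_x)$ tend to zero, $\|D_x\|\to0$ for every $x$. The resulting ATE estimator is bounded and uniformly consistent.

**(iii) Separability with $\kappa<1/K$.** Let $\Pi$ be the polynomial $\prod_x(v-p_x)^2$, rescaled so that $\|\Pi\|=1$. Choose $\gamma\in(K\kappa,1)$, put $j=\lfloor(S-1)/(2K)\rfloor$, and define

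$$T(v)=P\{{\rm Bin}(j,\Pi(v))\ge\gamma j\}.$$

This polynomial has degree at most $S-1$ and satisfies $0\le T\le\min(1,2^j\Pi^{\gamma j})$ on $[0,1]$. It tends to one wherever $\Pi>\gamma$, so $\liminf\int_0^1T>0$. For a small constant $b>0$, set

$$D_{1x}(v)=b\,v\int_{p_x}^vT,\qquad D_{0x}(v)=b\,(1-v)\int_{p_x}^vT .$$

The derivatives are bounded by $2b$, and within each arm they differ across strata only by constants. The perturbed curves are therefore separable and take values in $[0,1]$.

Moreover, $|D_{ax}(v)|\le C^S|v-p_x|^{2\gamma j}$, and $2\gamma j/S\to\gamma/K>\kappa$. As in Step 4 of Lemma 3, $nE[D_{ax}(\pi_n)^2\mid X=x]\to0$. Applying Lemma 4 in each stratum gives an alternative at total variation distance $o(1)$. It changes every stratum ATE, and hence the overall ATE, by

$$D_{1x}(1)-D_{0x}(0)=b\int_0^1T .$$

This is bounded away from zero, and the two-point bound completes the proof. ∎
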